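# Graph Partitioning within O(√log h) when K_h is an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized $O(\sqrt{\log h})$-approximation algorithm for the sparsest cut of an edge-weighted graph with $m$ edges and no $K_h$ minor. It runs in $\tilde O(m+h^{O(1)})$ time, is not told $h$, and certifies its answer by an expander that embeds in the graph. Every $n$-vertex graph excludes $K_{n+1}$, so the ratio is never worse than the $O(\sqrt{\log n})$ of Arora, Rao and Vazirani, and it is smaller whenever $h=n^{o(1)}$. To our knowledge the best previous ratio, even in polynomial time, was $O(\min\{\log h,\sqrt{\log n}\})$. We also obtain a constant ratio, independent of $h$, in $2^{h^{O(1)}}\tilde O(m)$ time.

**Categories and Subject Descriptors:** F.2.2, nonnumerical algorithms and problems

**General Terms:** Algorithms, Theory

**Keywords:** sparsest cut, excluded minor, expander flow, single commodity flow

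## 1. INTRODUCTION

The sparsest cut problem asks for a set $S$ of at most half the vertices of a graph that minimizes the weight of the edges leaving $S$ divided by $|S|$. It is the usual starting point for divide-and-conquer algorithms on graphs, so both the quality of the cut and the time needed to find it matter.

One line of work treats arbitrary graphs. Leighton and Rao [15] obtained ratio $O(\log n)$, and Arora, Rao and Vazirani [4] obtained $O(\sqrt{\log n})$. Khandekar, Rao and Vazirani [9] showed that a few single commodity flows suffice for a polylogarithmic ratio. Given $\alpha$, their algorithm finds a cut of expansion at most $\alpha$ or embeds an expander with congestion $O((\log^2 n)/\alpha)$. With polylogarithmically many flows, the ratio was later reduced to $O(\log n)$ [3, 19] and to $O(\log n/\log\log n)$ [28]. Sherman [24] reached $O(\sqrt{(\log n)/\epsilon})$ with about $n^\epsilon$ flows; see also [8].

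A second line seeks ratios that depend on the structure of the graph instead of its size. Klein, Plotkin and Rao [10] gave ratio $h^{O(1)}$ for graphs with no $K_h$ minor, and the decompositions of Conroy and Filtser [6] give $O(\log h)$. For the narrower class of graphs of genus $g$, Lee and Sidiropoulos [14] obtained $O(\sqrt{\log g})$. These algorithms round a linear or semidefinite program on the whole graph. For planar graphs a constant ratio is known in nearly linear time [1].

We replace the factor $\log^2 n$ in the theorem of [9] by $\sqrt{\log h}$. The running time is nearly linear as long as $h$ is at most a small fixed power of $n$. When $h=n^{\Omega(1)}$, as in bounded-degree expanders, our ratio matches that of [4] and does not improve it.

The main step is to reduce the number of objects that have to be connected. Unless we find a sparse cut along the way, we divide the vertices into $h^{O(1)}$ groups so that all-pairs traffic inside the groups can be routed with congestion $O(1/\alpha)$, on average over a short list of such divisions. The constant in this congestion does not depend on $h$. It then remains to embed an expander on the groups. Figure 1 compares the results.

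| Algorithm | Graphs | Ratio | Running time |
|---|---|---|---|
| Khandekar–Rao–Vazirani [9] | all | $\log^2 n$ | $m$ |
| Spalding-Jamieson [28] | all | $\log n/\log\log n$ | $m$ |
| Sherman [24], see [8] | all | $\sqrt{(\log n)/\epsilon}$ | $m+n^{1+\epsilon}$ |
| Abboud–Cohen-Addad–Klein [1] | planar | $1$ | $m$ |
| Lee–Sidiropoulos [14] | genus $g$ | $\sqrt{\log g}$ | poly$(n)$ |
| Conroy–Filtser [6] | no $K_h$ minor | $\log h$ | poly$(n)$ |
| Theorem 2.1 | no $K_h$ minor | $\sqrt{\log h}$ | $m+h^{O(1)}$ |
| Corollary 2.2 | no $K_h$ minor | $\sqrt{(\log h)/\epsilon}$ | $m+n^{1+\epsilon}$ |
| Theorem 4.1 | no $K_h$ minor | $1$ | $2^{h^{O(1)}}m$ |

**Figure 1:** Ratios omit absolute constants and times omit factors polylogarithmic in $n$. Each flow computation is charged nearly linear time.

### 1.1 Related techniques

Feige, Hajiaghayi and Lee [7] used small terminal sets to improve the ratio of [4] for vertex separators and treewidth. Our argument that random paths in a minor-free graph often meet is due to Biswal, Lee and Rao [5]; we use it in the form given by Korhonen and Lokshtanov [11]. Lemma 3.6 adapts the separator arguments of Matoušek [17] and Lee [13] to metric balls. Correcting an approximate flow by means of a tree follows Sherman [25]. Sherman [24] also observed that a slow cut player can attain $O(\sqrt{\log n})$; ours uses the entropy regularizer that underlies [3]. The new part is the reduction to few groups in Lemmas 3.1 and 3.2.

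## 2. THE SPARSEST CUT PROBLEM

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, $m\ge n-1$ edges and nonnegative weights. Write $w(S)$ for the weight of the edges leaving $S$. Put $\phi(S)=w(S)/\min\{|S|,|\overline S|\}$ and $\phi(G)=\min_S\phi(S)$.

A weighted graph $H$ on $V$ *embeds* in $G$ with congestion $C$ if its edges, regarded as demands, can be routed simultaneously with at most $Cw_e$ flow on each edge $e$. In that case $\phi(G)\ge\phi(H)/C$.

Throughout, $h\ge4$ is any integer such that $G$ has no $K_h$ minor. The algorithms are not given $h$. Hidden constants are absolute, and $\tilde O$ hides a fixed power of $\log n$. "High probability" means $1-n^{-C}$ for any desired constant $C$. We count arithmetic operations and solve convex programs to inverse polynomial accuracy, which affects only constants.

**THEOREM 2.1.** *There is a randomized algorithm that, given $\alpha>0$ and a graph $G$ with no $K_h$ minor, runs in $\tilde O(m+h^{O(1)})$ time and with high probability returns one of the following:*

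- *a cut $S$ with $\phi(S)\le\alpha$;*
- *a graph $H$ on $V$ with $\phi(H)\ge1/2$ that embeds in $G$ with congestion $O(\sqrt{\log h}/\alpha)$.*

The graph $H$ has weighted degrees $O(\sqrt{\log h})$. It is returned in the factored form defined in Section 3, and the paths of the embedding are not listed.

The lightest edge of a maximum spanning tree determines $\phi(G)$ within a polynomial factor. Trying $O(\log n)$ values of $\alpha$ therefore gives an $O(\sqrt{\log h})$-approximation. The term $h^{O(1)}$ can be capped as follows.

**COROLLARY 2.2.** *For every sufficiently small constant $\epsilon>0$, the sparsest cut of a graph with no $K_h$ minor can be approximated within $O(\sqrt{(\log h)/\epsilon})$, with high probability, in expected time $\tilde O(m+n^{1+\epsilon})$.*

We use three known results. The first two assume polynomially bounded weight ratios and hold with high probability.

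**THEOREM 2.3** (Räcke, Shah and Täubig [22]; Peng [20]). *In $\tilde O(m)$ time one can compute a tree with $O(n)$ nodes and leaf set $V$ with the following property. Give capacity $w(C)$ to each tree edge that separates a leaf set $C$ from its complement. Then demands between leaves that can be routed in the tree with congestion $1$ can be routed in $G$ with congestion $Q=\log^{O(1)}n$.*

It is enough to know this for cuts, since the flow-cut theorem [16] then gives the statement with one more logarithm in $Q$. We take $Q$ to be an integer. For a disconnected graph we join the trees of the components by edges of capacity zero. We always root the tree at a centroid. The leaf set below a non-root node is called a *cluster*, and it contains at most half the leaves.

**THEOREM 2.4** (Sherman [25]; Peng [20]). *Given a connected graph and a vector $b$ on its vertices with sum zero, one can compute in $\tilde O(m)$ time a flow with net outflows $b$ and a cut $S$ such that the congestion of the flow is at most $2|b(S)|/w(S)$.*

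Dynamic trees [27] give the endpoints and amounts of a decomposition of this flow into $O(m)$ paths in $\tilde O(m)$ further time.

For a function $f$ on a probability space, let $\operatorname{disp}(f)=\mathbb E|f(x)-f(y)|$, where $x$ and $y$ are independent. Metrics may have zero distances.

**THEOREM 2.5** ([4, 10, 21]; see [7] for the weighted forms). *Let $d$ be a finite metric with a probability distribution on its points. In randomized polynomial time one can find a 1-Lipschitz real function $f$ with $\operatorname{disp}(f)\ge\mathbb E\,d(x,y)/a$, where*

*(a) $a=O(\sqrt{\log r})$ if $d$ is a squared Euclidean metric on at most $r$ points, $r\ge2$;*

*(b) $a=O(h^2)$ if $d$ is the shortest path metric of a given graph with no $K_h$ minor.*

## 3. THE ALGORITHM

We may assume that $n$ exceeds a constant. Delete the edges lighter than $\alpha/(2m)$, cap the other weights at $\alpha n$, and multiply all weights by $2/\alpha$. From now on $G$ and $w$ denote the result, and a nontrivial cut is *sparse* if $w(S)\le\min\{|S|,|\overline S|\}$.

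A sparse cut contains no capped edge, so its expansion in the input is at most $\alpha$. Congestion $C$ in the new graph gives congestion at most $2C/\alpha$ in the input. The algorithm stops whenever it finds a sparse cut. In particular, we may assume that $G$ is connected.

A *$k$-grouping* is a list of probability distributions $\nu_1,\dots,\nu_k$ on $V$ whose average is uniform. Thus each group has mass $n/k$, and a vertex may be shared among groups.

For a nonnegative $k\times k$ matrix $W$, let $H(W)$ be the graph in which each ordered pair $(u,v)$ contributes

$$\frac nk\sum_{i,j}W_{ij}\,\nu_i(u)\nu_j(v)$$

to the weight of $uv$. Let $\operatorname{cong}(W)$ be the least congestion of an embedding of $H(W)$ in $G$. This function is subadditive, homogeneous and invariant under transposition. If $f_i=\nu_i(S)$, the weight of the cut $S$ in $H(W)$ is

$$\frac nk\sum_{i,j}W_{ij}\big(f_i(1-f_j)+f_j(1-f_i)\big).\tag{1}$$

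For a partition $P$ of $[k]$, let $J_P$ be its averaging matrix. Its entry $(i,j)$ is $1/|p|$ if $i$ and $j$ lie in the same part $p$, and zero otherwise. Expectations over $[k]$ are uniform.

The algorithm runs three procedures in order.

**LEMMA 3.1.** *In $\tilde O(m)$ time, GROUP finds a sparse cut or a $k$-grouping with $\operatorname{cong}(I)\le64$. Here $k$ is even, $k\le448h^4Q^4$, and the grouping has $O(m+k)$ nonzero entries.*

**LEMMA 3.2.** *Given this grouping, in $\tilde O(m)$ time MERGE finds a sparse cut or a list of $\log^{O(1)}n$ partitions of $[k]$. Each partition has at most $r=h^{O(1)}$ parts, and the average $W_0$ of their averaging matrices satisfies $\operatorname{cong}(W_0)=O(1)$.*

**LEMMA 3.3.** *Given these partitions, with $2\le r\le k$, in $\tilde O(m+k^{O(1)})$ time CONNECT finds a sparse cut or a symmetric doubly stochastic matrix $\overline W$ with $\operatorname{cong}(\overline W)=O(1)$ and*

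$$\frac1k\sum_{i,j}\overline W_{ij}|f_i-f_j|\ge\gamma\operatorname{disp}(f)\quad\text{for all }f\in\mathbb R^k,\qquad \gamma=\Omega(1/\sqrt{\log r}).$$

**PROOF OF THEOREM 2.1.** If no sparse cut is found, return $H=H(I+\overline W/\gamma)$, described by the grouping and the matrix. Its congestion is $O(1/\gamma)=O(\sqrt{\log h})$.

Let $|S|=sn\le n/2$ and $f_i=\nu_i(S)$, so that $\mathbb Ef_i=s$. The bracket in (1) is at least $|f_i-f_j|$. Hence the cut $S$ has weight in $H$ at least

$$n\big(\mathbb E f_i(1-f_i)+\operatorname{disp}(f)\big)\ \ge\ n\,\mathbb E_{i,j}f_i(1-f_j)=ns(1-s)\ \ge\ |S|/2 .$$

The running time is summed in Section 3.4. □

Two observations are used in more than one procedure.

**LEMMA 3.4.** *Suppose the paths of a flow of congestion $\kappa$ carry labels $(i,j)$, and those labeled $(i,j)$ have total amount $(n/k)W_{ij}$. Suppose also that, for all $i$ and $v$, at most $(n/k)\nu_i(v)$ units with first label $i$ start at $v$, and at most that many units with second label $i$ end at $v$. Then $\operatorname{cong}(W)\le\kappa+2\operatorname{cong}(I)$.*

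**PROOF.** To route from $u\sim\nu_i$ to $v\sim\nu_j$, independently choose a path labeled $(i,j)$ in proportion to its amount. Go from $u$ to its start, follow it, and go from its end to $v$. The first legs together form a sub-demand of $H(I)$, and so do the last legs. □

**LEMMA 3.5** (cf. [5, 11]). *Let $\Gamma$ have no $K_h$ minor. Draw two vertices independently from a distribution $\pi$, and then draw a connected subgraph containing both, by any randomized rule. Two independent subgraphs drawn this way share a vertex with probability at least $1/(2h^4)$.*

**PROOF.** Subdivide every edge of $K_h$ twice. Map the vertices of the resulting graph independently according to $\pi$, and draw a connected subgraph for each edge by the given rule. Edges with no common endpoint receive independent subgraphs, and there are fewer than $2h^4$ such pairs. If the lemma fails, then in some outcome all these pairs are disjoint.

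For a vertex $x$ of $K_h$, let $B_x$ be the union of the subgraphs of the edges at $x$. These sets are connected and pairwise disjoint. The subgraph of the middle edge between $x$ and $y$ meets $B_x$ and $B_y$, and avoids all other sets $B_z$ and all other middle subgraphs. Taking a minimal path from $B_x$ to $B_y$ inside each middle subgraph gives a $K_h$ minor. □

### 3.1 Analysis of GROUP

Compute the tree $\mathcal T$ of Theorem 2.3. Unless some cluster is a sparse cut,

$$w(C)>|C|\quad\text{for every cluster }C.\tag{2}$$

Let $G^+$ be the union of $G$ and $\mathcal T$, with the tree capacities divided by $Q$. A routing between vertices of $V$ with congestion $\kappa$ in $G^+$ gives one with congestion $2\kappa$ in $G$: apply Theorem 2.3 to the segments that run through the tree.

Given $K$, the *core* consists of the nodes joined to the root by tree edges whose capacities in $\mathcal T$ are all at least $n/K$. A *light cluster* is the cluster of a non-core child of a core node. The light clusters partition the vertices of $V$ outside the core, and each satisfies $|C|<w(C)<n/K$.

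> **GROUP:** For $K=1,2,4,\dots$ do the following.
>
> 1. Contract the core of $G^+$ to a sink. Use Theorem 2.4 to send one unit to the sink from each vertex of $V$ outside the core. If the congestion is at most $16$, form the groups as described below and stop.
> 2. Otherwise let $U^+$ be the side of the returned cut that avoids the sink, and let $U=U^+\cap V$. If $|U|\le n/2$, return $U$.
> 3. Apply Theorem 2.3 to $G[U]$. Call a cluster $D$ of the new tree *cheap* if its boundary in $G[U]$ has weight at most $|D|/2$. If the maximal cheap clusters cover at least $|U|/4$ vertices, return a union $A$ of them with $|U|/4\le|A|\le|U|/2$. Otherwise go to the next $K$.

**PROOF OF LEMMA 3.1.** *Forming the groups.* Suppose step 1 succeeds. Decompose the flow into paths, each running from a vertex of $V$ to a core node. Add a trivial path of amount one for each vertex of $V$ in the core. Sort the paths by their final nodes, in a depth-first preorder of the core.

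Cut this list into $k=2KQ$ consecutive slices of amount $n/k$, splitting paths where needed. Let $\nu_i$ be the distribution of starting vertices in slice $i$, and let $z_i$ be the final node of its first path.

Extend every path of slice $i$ through the core to $z_i$. A core edge separates an interval of the preorder from the rest, so at most two slices use it. Its load is at most $2n/k=n/(KQ)$, which is within its capacity in $G^+$. Step 1 used no core edge. Thus all groups reach their nodes $z_i$ simultaneously with congestion $16$. Going to $z_i$ and back embeds $H(I)$ with congestion $32$ in $G^+$, and hence $64$ in $G$.

*The returned cuts are sparse.* If step 1 fails, then $U^+$ has boundary less than $|U|/8$ in $G^+$. In particular $w(U)<|U|/8$, which justifies step 2.

In step 3, each cheap cluster has size at most $|U|/2$. We take one of size at least $|U|/4$ if there is one, and otherwise add clusters until their union reaches $|U|/4$. Then $w(A)\le|A|/2+|U|/8\le|A|$.

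*Bounding $K$.* Suppose the procedure goes on to the next $K$. Let $R$ be the set of vertices of $U$ in no cheap cluster, so that $|R|>3n/8$. Place demand $1/|R|$ on each ordered pair in $R$.

The edge above a cluster $D$ of the new tree carries at most $2|D\cap R|$, and a cluster that meets $R$ is not cheap. These demands therefore have congestion at most $4$ in the tree and $4Q$ in $G[U]$. We obtain a random path in $G[U]$, with independent uniform ends in $R$, that uses each edge $e$ with probability at most $4Qw_e/|R|\le11Qw_e/n$.

The set $U$ is covered by the light clusters of $\mathcal T$. For a light cluster $C$, let $\omega_C$ be the weight of the edges of $G[U]$ with exactly one end in $C$. The probability $p_C$ that the random path meets $C$ satisfies

$$p_C\le\frac{|C\cap R|}{|R|}+\frac{11Q\,\omega_C}{n}\le\frac{14Q}{K}.$$

Consider an edge of $G[U]$ between different light clusters. The tree path between its ends starts in $U^+$ and visits the core, so it uses a tree edge leaving $U^+$. The capacity of that tree edge in $\mathcal T$ counts the graph edge. The tree edges leaving $U^+$ have total capacity at most $Qn/8$ in $\mathcal T$. Hence $\sum_C\omega_C\le Qn/4$, and

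$$\sum_Cp_C\le1+\tfrac{11}{4}Q^2\le4Q^2 .$$

Now contract each component of each $G[U\cap C]$ in $G[U]$. The result is a minor of $G$. The images of two independent random paths meet with probability at most $\sum_Cp_C^2\le56Q^3/K$. Lemma 3.5 gives $K\le112h^4Q^3$.

So the procedure stops with $K\le224h^4Q^3$. By (2), it also stops once $K\ge n$, when every node is in the core. There are $O(\log n)$ iterations, each taking $\tilde O(m)$ time. □

### 3.2 Analysis of MERGE

If $k>Q^5$, then $k^{1/5}<k/Q^4\le448h^4$, so $k=h^{O(1)}$ already. In that case MERGE returns the partition into singletons, with $W_0=I$.

For the rest of this subsection assume $k\le Q^5$, so that time $k^{O(1)}\tilde O(m)$ is $\tilde O(m)$. Our task is to remove the dependence on $n$ from the number of groups. We first find a good partition for any one assignment of edge lengths, and then combine such partitions.

We write $B(x,t)$ for the closed ball of radius $t$ about $x$, and $A^+$ for the set of vertices within distance $1$ of $A$. For a metric $\rho$, the notation $\rho(\nu_i,\nu_j)$ means the expected distance between independent samples.

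**LEMMA 3.6.** *There is $\beta=\Omega(h^{-8})$ with the following property. Let $\Gamma$ be connected, with no $K_h$ minor and with edge lengths at most $1$. Let $\pi$ be a distribution on its vertices under which every ball of radius $4$ has measure at most $\beta$. Then in randomized polynomial time one can find a set $A$ with $0<\pi(A)\le1/2$ and $\pi(A^+\setminus A)\le\pi(A)/2$.*

**LEMMA 3.7.** *Let $\rho$ be a shortest path metric on $G$, let $t_1,\dots,t_k\in V$, and let $\delta>0$. In time $k^{O(1)}\tilde O(m)$ one can find either a 1-Lipschitz $f:V\to\mathbb R$ with $\mathbb E_{i,j}|f(t_i)-f(t_j)|\ge\delta$, or a set $Z$ of $O(h^8)$ vertices with $\mathbb E_i\,\rho(t_i,Z)\le386\delta$.*

**LEMMA 3.8.** *There is an absolute constant $C_1$ with the following property. Given edge lengths $\ell\ge0$ with shortest path metric $\rho$, in time $k^{O(1)}\tilde O(m)$ one can find a sparse cut or a partition $P$ of $[k]$ into $O(h^8)$ parts with*

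$$\frac nk\sum_{i,j}(J_P)_{ij}\,\rho(\nu_i,\nu_j)\le C_1\sum_ew_e\ell_e .$$

**PROOF OF LEMMA 3.6.** Let $a=O(h^2)$, $a\ge1$, be as in Theorem 2.5(b). Set

$$D=16a,\qquad \xi=\frac1{10Dh^4},\qquad \beta=\frac\xi D.$$

Consider any rule for joining two independent samples from $\pi$ by a random path. Let $\Lambda$ be its expected length. Let $L(z)$ be the expected total length of its edges that have both ends in $B(z,3)$. We claim that

$$\Lambda/D+\max_zL(z)/\xi>1.\tag{3}$$

Suppose not. A path that meets $B(z,1)$ and starts outside $B(z,2)$ has a subpath of length between $1$ and $2$ with an end in $B(z,1)$. This subpath lies in $B(z,3)$. So the random path meets $B(z,1)$ with probability at most $\beta+L(z)\le\beta+\xi$.

A path of length $t$ is covered by at most $1+t$ balls of radius $1$. Two independent paths therefore meet with probability at most $(1+D)(\beta+\xi)\le4D\xi<1/(2h^4)$. This contradicts Lemma 3.5 and proves (3).

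For a distribution $y$ on the vertices, change the given lengths $\ell_e$ to

$$\ell'_e=\ell_e\left(\frac1D+\frac{y(\{z:e\subseteq B(z,3)\})}{\xi}\right).$$

The expected new length of the random path is $\Lambda/D+\sum_zy_zL(z)/\xi$. By (3) and the minimax theorem, some $y$ makes the expected new distance between two samples at least $1$. Such a $y$ is found by linear programming. Theorem 2.5(b) then gives a function $f$, 1-Lipschitz for the new lengths, with $\operatorname{disp}(f)\ge1/a$.

Balls continue to refer to the old lengths. Put $\operatorname{osc}(x)=\max_{x'\in B(x,1)}|f(x)-f(x')|$. A shortest path from $x$ to $x'$ stays in $B(x,1)$, so $\operatorname{osc}(x)\le1/D+y(B(x,4))/\xi$. Since $\mathbb E_{x\sim\pi}\,y(B(x,4))=\mathbb E_{z\sim y}\,\pi(B(z,4))\le\beta$, we have $\mathbb E_\pi\operatorname{osc}\le2/D$.

Let $\theta_0$ be a median of $f$. Define $A_\theta=\{f>\theta\}$ for $\theta\ge\theta_0$ and $A_\theta=\{f<\theta\}$ for $\theta<\theta_0$. Each has measure at most $1/2$, and

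$$\int\pi(A_\theta)\,d\theta=\mathbb E|f-\theta_0|\ge\frac1{2a},\qquad
\int\pi(A_\theta^+\setminus A_\theta)\,d\theta\le2\,\mathbb E\operatorname{osc}\le\frac1{4a}.$$

One of the sets $A_\theta$ is as required. □

**PROOF OF LEMMA 3.7.** Scale the lengths so that $\delta=1/48$. Compute shortest paths between all pairs of the $t_i$, breaking ties by random secondary lengths so that the paths are unique. Take their union and suppress the vertices of degree two other than the $t_i$. Any two of the paths meet in at most one subpath, so this gives a minor with $O(k^4)$ vertices that preserves the distances between the $t_i$ [12].

Cap its edge lengths at $10$, and subdivide the edges into pieces of length at most $1$. The resulting graph $\Gamma$ has size $k^{O(1)}$, and it has no $K_h$ minor because $h\ge4$. Distances between the $t_i$ have not increased, and any that are now at most $8$ are unchanged. We say that index $i$ lies in a set if $t_i$ does.

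While some ball of radius $4$ in $\Gamma$ contains more than $\beta k/4$ uncovered indices, mark them covered and add one of their vertices $t_i$ to $Z$. At the end $|Z|\le4/\beta$, and $\rho(t_i,Z)\le8$ for each covered $i$.

Suppose at least half the indices are covered, and let $f=\rho(\cdot,Z)$. Then

$$\mathbb E_{i,j}|f(t_i)-f(t_j)|\ge\tfrac12\big(\mathbb E_if(t_i)-8\big).$$

Either $f$ is a valid output, or $\mathbb E_i\rho(t_i,Z)\le8+2\delta=386\delta$.

Otherwise let $Y$ be the set of uncovered indices, so $|Y|>k/2$. While $|Y|\ge k/4$, Lemma 3.6 applies to the distribution of $t_i$ for uniform $i\in Y$. Given its set $A$, remove from $Y$ all indices in $A^+$, and call the removed indices that lie in $A$ *inner*.

Each step retains at least a quarter of $Y$, and at least two thirds of the removed indices are inner. We finish with $|Y|\ge k/16$ and at least $k/6$ inner indices, each at distance more than $1$ from all of $Y$. Let $f$ be the $\rho$-distance to the set of inner vertices. Then $\mathbb E_{i,j}|f(t_i)-f(t_j)|\ge2\cdot\frac1{16}\cdot\frac16=\delta$.

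Both kinds of output can be checked. We may therefore try $4,5,\dots$ in place of $h$, each with the corresponding time limit, and keep the first valid output. Once $\beta k/4<1$ every index is covered, so at most $k^{O(1)}$ trials are made. □

**PROOF OF LEMMA 3.8.** Write $\sum_ew_e\ell_e=n\lambda$. If $\lambda=0$, take the partition with one part. Otherwise, $\operatorname{cong}(I)\le64$ implies $\mathbb E_i\,\rho(\nu_i,\nu_i)\le64\lambda$. Sample $t_i\sim\nu_i$ for all $i$, repeating until $\mathbb E_i\,\rho(t_i,\nu_i)\le128\lambda$. Each trial succeeds with probability at least $1/2$. Apply Lemma 3.7 with $\delta=258\lambda$.

If it returns $f$, then $\operatorname{disp}(f)\ge258\lambda-256\lambda=2\lambda$ under the uniform distribution on $V$. The sets $S_\theta=\{f>\theta\}$ satisfy

$$\int\min\{|S_\theta|,|\overline{S_\theta}|\}\,d\theta\ \ge\ \frac n2\operatorname{disp}(f)\ \ge\ n\lambda\ \ge\ \int w(S_\theta)\,d\theta .$$

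A sweep over $\theta$ finds a sparse cut.

If it returns $Z$, partition the indices according to the point of $Z$ nearest to $t_i$. By the triangle inequality, the quantity to be bounded is at most $2n(128\lambda+386\delta)=O(n\lambda)$. □

**PROOF OF LEMMA 3.2.** We use one commodity for each group. For a doubly stochastic $W$, commodity $i$ has required net outflows

$$b_i(W)=\frac nk\Big(\nu_i-\sum_jW_{ij}\nu_j\Big).$$

These vectors have entries in $[-1,1]$. Write $\operatorname{div}F$ for the net outflows of a flow $F$.

> **MERGE:** Keep a distribution $q$, initially uniform, on triples $(i,C,\sigma)$, where $i\in[k]$, $C$ is a cluster of $\mathcal T$, and $\sigma=\pm1$. Repeat $N=O(k^2Q^2\log n)$ times.
>
> 1. Put $\psi_i=\sum_{C,\sigma}q(i,C,\sigma)\,\sigma\mathbf 1_C/w(C)$ and $\ell_{uv}=\max_i|\psi_i(u)-\psi_i(v)|$.
> 2. Apply Lemma 3.8 to $\ell$. Stop if it gives a sparse cut; otherwise record its partition $P$.
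> 3. Define flows $F_1,\dots,F_k$ as follows. On each edge $e$, send $C_1w_e$ units of one commodity $i$ attaining $\ell_e$, in the direction of decreasing $\psi_i$.
> 4. Give $(i,C,\sigma)$ the gain $\sigma\,(b_i(J_P)-\operatorname{div}F_i)(C)/w(C)$, and update $q$ by multiplicative weights.

By (2), every gain has absolute value at most $C_1+1$. Each $\psi_i$ is 1-Lipschitz for $\ell$. The expected gain under $q$ is therefore

$$\sum_i\langle\psi_i,\,b_i(J_P)-\operatorname{div}F_i\rangle\le\frac nk\sum_{i,j}(J_P)_{ij}\,\rho(\nu_i,\nu_j)-C_1\sum_ew_e\ell_e\le0 .$$

The standard regret bound shows that every triple has average gain $O(\sqrt{(\log n)/N})$. We choose $N$ to make this at most $1/(kQ)$. If $\overline F_i$ are the averaged flows, then

$$|(b_i(W_0)-\operatorname{div}\overline F_i)(C)|\le w(C)/(kQ)\quad\text{for all }i\text{ and }C.$$

The remaining demand of each commodity can thus be routed in $\mathcal T$ with congestion $1/(kQ)$, and in $G$ with congestion $1/k$. So all the $b_i(W_0)$ can be routed together with congestion $C_1+1$.

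Decompose commodity $i$ into paths from $(n/k)\nu_i$ to $(n/k)\sum_j(W_0)_{ij}\nu_j$, using trivial paths where the two vectors overlap. Lemma 3.4 gives $\operatorname{cong}(W_0)\le C_1+129$.

Steps 1, 3 and 4 take $O(km)$ time using passes over the tree. The total time is $k^{O(1)}\tilde O(m)=\tilde O(m)$. □

### 3.3 Analysis of CONNECT

For a symmetric $k\times k$ matrix $X$, put $d_X(i,j)=\frac k2(X_{ii}+X_{jj}-2X_{ij})$. Let $\mathcal K$ be the convex set of matrices $X\succeq0$ with $X\mathbf 1=0$ and $\operatorname{Tr}X=1$ for which $d_X$ satisfies the triangle inequalities.

For $X\in\mathcal K$, the function $d_X$ is a squared Euclidean metric with $\mathbb E_{i,j}d_X(i,j)=1$. For a symmetric doubly stochastic $W$,

$$\langle I-W,X\rangle=\frac1k\sum_{i,j}W_{ij}\,d_X(i,j).\tag{4}$$

Let $a=\Theta(\sqrt{\log r})$, $a\ge1$, be as in Theorem 2.5(a), and put $\delta=1/(8a)$.

**LEMMA 3.9.** *Given $X\in\mathcal K$, with at most one use of Theorem 2.4 and $\tilde O(m+k^{O(1)})$ time one can find a sparse cut or a symmetric doubly stochastic $W$ with $\operatorname{cong}(W)=O(1)$ and $\langle I-W,X\rangle\ge\delta$.*

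**PROOF.** If $\langle I-W_0,X\rangle\ge\delta$, return $W_0$. Otherwise one of the listed partitions has $\langle I-J_P,X\rangle<\delta$. In each of its parts, choose a center minimizing the sum of distances to that part. Let $z(i)$ be the center of the part containing $i$. By (4), $\mathbb E_i\,d_X(i,z(i))<\delta$.

Under the distribution of $z(i)$, the at most $r$ centers have average distance at least $1-2\delta$. Theorem 2.5(a) gives a 1-Lipschitz function on them with dispersion at least $(1-2\delta)/a\ge6\delta$. Extend it to a 1-Lipschitz function $f$ on $[k]$. Then $\operatorname{disp}(f)\ge4\delta$.

Let $A$ consist of the $k/2$ indices with the smallest values of $f$. Apply Theorem 2.4 to

$$b=\frac nk\Big(\sum_{i\in A}\nu_i-\sum_{i\notin A}\nu_i\Big).$$

Every cut has $|b(S)|\le\min\{|S|,|\overline S|\}$. So if the congestion exceeds $2$, the returned cut is sparse.

Otherwise decompose the flow, adding trivial paths where supply and demand cancel, and apportion the ends of the paths among the groups. Let $(n/k)W'_{ij}$ be the amount sent from group $i\in A$ to group $j\notin A$. Lemma 3.4 gives $\operatorname{cong}(W')\le130$.

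The matrix $W=W'+W'^{\mathsf T}$ is symmetric and doubly stochastic. It joins only indices on opposite sides of a median $\theta_0$ of $f$. Hence

$$\frac1k\sum_{i,j}W_{ij}\,d_X(i,j)\ge2\,\mathbb E|f-\theta_0|\ge\operatorname{disp}(f)\ge\delta .\qquad\square$$

> **CONNECT:** Let $T=\Theta(\log^2k)$ and $\eta=\sqrt{(\ln k)/T}$. For $t=1,\dots,T$, choose $X_t\in\mathcal K$ minimizing
> $$\eta\sum_{s<t}\langle I-W_s,X\rangle+\operatorname{Tr}(X\ln X),$$
> where $s$ ranges over the earlier rounds. Obtain $W_t$ from Lemma 3.9. Return $\overline W=\frac1T\sum_{t=1}^TW_t$.

**PROOF OF LEMMA 3.3.** On positive semidefinite matrices of trace one, $\operatorname{Tr}(X\ln X)$ takes values in $[-\ln k,0]$. It is 1-strongly convex in the trace norm, by the quantum Pinsker inequality. Each $I-W_t$ has operator norm at most $2$. The regret bound for following the regularized leader [23] therefore gives, for every $X\in\mathcal K$,

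$$\langle I-\overline W,X\rangle\ge\frac1T\sum_{t=1}^T\langle I-W_t,X_t\rangle-O\Big(\sqrt{\frac{\ln k}T}\Big)\ge\frac\delta2 .$$

The last step uses $r\le k$ and a large enough constant in $T$. Put $\gamma=\delta/2$.

For a nontrivial set $A\subset[k]$, let $x$ be its indicator vector, centered and scaled to length one. Then $X=xx^{\mathsf T}$ lies in $\mathcal K$, and $d_X$ is a multiple of the cut metric of $A$. By (4), the inequality of the lemma holds for $f=\mathbf 1_A$. Integrating over level sets proves it for every $f$. Subadditivity gives $\operatorname{cong}(\overline W)=O(1)$.

Each $X_t$ solves an explicit convex program of size $k^{O(1)}$, to which the ellipsoid method applies. By strong convexity, an inverse polynomial error in the objective changes $X_t$, and hence the regret, by an inverse polynomial amount. □

### 3.4 Running time

GROUP and MERGE take $\tilde O(m)$ time. CONNECT makes $O(\log^2k)$ single commodity flow computations and takes $\tilde O(m+k^{O(1)})$ time. Since $k\le448h^4Q^4$, the total is $\tilde O(m+h^{O(1)})$.

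The outputs of Theorem 2.5 can be checked, so $O(\log n)$ repetitions make each call succeed with high probability. A union bound over all calls completes the proof of Theorem 2.1.

**PROOF OF COROLLARY 2.2.** Let $c$ be a constant such that CONNECT takes $\tilde O(m+k^c)$ time. For each value of $\alpha$, run GROUP. If $k\le n^{1/c}$, finish as above in $\tilde O(m)$ time.

Otherwise $448h^4Q^4>n^{1/c}$, so $\log n=O(\log h)$. We then use [8, Corollary 2], which for polynomially bounded weights gives an $O(\sqrt{(\log n)/\epsilon})$-approximation with high probability in expected time $\tilde O(m+n^{1+\epsilon})$. Apply it to the normalized graph. Either its cut is sparse, or the input graph has expansion $\Omega(\alpha\sqrt{\epsilon/\log h})$. □

## 4. A RATIO INDEPENDENT OF THE EXCLUDED MINOR

For fixed $h$, the partitions of Lemma 3.2 have a bounded number of parts. We can then afford to try every union of parts in place of running CONNECT.

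**THEOREM 4.1.** *There is an absolute constant $C$ and a randomized algorithm that, given a graph $G$ with no $K_h$ minor, runs in $2^{h^{O(1)}}\tilde O(m)$ time and with high probability finds a cut $S$ with $\phi(S)\le C\phi(G)$.*

The recent preprint [18] shows that every constant ratio is NP-hard on general graphs. Given that result, the dependence on $h$ here cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.1 The algorithm

Normalize for a given $\alpha$ as in Section 3, and run GROUP and MERGE. For each listed partition and each union $A$ of its parts, put

$$g_A=\frac nk\sum_{i\in A}\nu_i,\qquad b_A=g_A-\frac{|A|}k\mathbf 1,$$

and apply Theorem 2.4 to $b_A$. This use of a flow to improve a proposed cut is in the spirit of Andersen and Lang [2]. The entries of $b_A$ lie in $[-1,1]$ and sum to zero. If any congestion exceeds $2$, the accompanying cut is therefore sparse, and we return it.

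**PROOF OF THEOREM 4.1.** Suppose no sparse cut is found. Then $b_A(S)\le2w(S)$ for every tested $A$ and every cut $S$.

Fix $S$ with $|S|=sn\le n/2$. Let $C_2$ be the absolute bound on $\operatorname{cong}(W_0)$. For some listed partition $P$, the cut $S$ has weight at most $C_2w(S)$ in $H(J_P)$.

For a part $p$ of $P$, let $M_p=n|p|/k$, and let $f_p$ be the average of $\nu_i(S)$ over $i\in p$. By (1), that weight equals $2\sum_pM_pf_p(1-f_p)$. Let $A$ be the union of the parts with $f_p>1/2$. Then

$$\|g_A-\mathbf 1_S\|_1=\sum_pM_p\min\{f_p,1-f_p\}\le C_2w(S).$$

It follows that

$$2w(S)\ge b_A(S)=\langle g_A,\mathbf 1_S-s\mathbf 1\rangle\ge(1-s)|S|-C_2w(S).$$

Thus $w(S)\ge|S|/(2C_2+4)$, and the input graph has expansion $\Omega(\alpha)$. Trying $O(\log n)$ values of $\alpha$ gives a constant ratio. Each value requires $2^r\log^{O(1)}n$ flow computations, where $r=h^{O(1)}$. □

## 5. CONCLUSIONS

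The ratio for sparsest cut can be governed by the order $h$ of an excluded clique minor instead of the number of vertices. In nearly linear time, and with a loss independent of $h$, the problem reduces to connecting $h^{O(1)}$ groups. We made no attempt to optimize the exponents or the constants, which are large.

Three questions remain. Can the additive term $h^{O(1)}$ be removed from Theorem 2.1? Can the constant in Theorem 4.1 be brought down to $1+\epsilon$ in nearly linear time for fixed $h$ and $\epsilon$? Does the reduction extend to balanced separators, which we have not treated?
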